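# Complexity of the Latin Hypercube Approach to Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs whose objective is an expectation over $d$ independent random parameters, when the $N$ available scenarios form a Latin hypercube sample. For computing one integral, such a sample is never much worse than an independent one. It is therefore used in place of independent sampling in both the Stochastic Approximation (SA) and the Sample Average Approximation (SAA) methods. We show that for optimization it can be much worse, and we determine the loss up to absolute constants. With $m=\min\{d,N\}$, the best possible error is of order $m^{1/4}N^{-1/2}$ for Lipschitz problems and $N^{-1/2}+m^{1/3}N^{-2/3}$ for smooth ones. The lower bounds hold for every method and every Latin design, with polynomially many decision variables. They are attained by a one-pass SA algorithm with shortened steps, whereas SA with the usual steps need not converge. We also treat strongly convex problems and problems on a simplex.

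**Key words:** Latin hypercube sampling, stochastic approximation, sample average approximation, stochastic programming, complexity, stability, lower bounds

## 1 Introduction

The object of this paper is the stochastic program

$$f_*:=\min_{x\in X}\big\{f(x):=\mathbb E[F(x,\xi)]\big\}.\tag{1.1}$$

The set $X\subset\mathbb R^n$ is convex and compact, and lies within Euclidean distance $D$ of a given point $x_1\in X$. The random vector $\xi$ has $d$ independent components. After a quantile transformation we may take it to be uniform on $[0,1)^d$. The function $F:\mathbb R^n\times[0,1)^d\to\mathbb R$ is measurable, and integrable in $\xi$.

Fix $N\ge2$ and call the intervals $[(i-1)/N,i/N)$ *strata*. A *Latin design* consists of $N$ points of the cube such that, in each coordinate, every stratum contains exactly one of them. We work under the following assumptions.

**(A1)** The scenarios $\xi_1,\dots,\xi_N$ form a *Latin hypercube sample* (LHS). That is, $\xi_{t,k}=(\pi_k(t)-U_{t,k})/N$, where the $\pi_k$ are uniform random permutations of $\{1,\dots,N\}$, the $U_{t,k}$ are uniform on $(0,1]$, and all of these are independent.

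**(A2)** For every $\xi$, the function $F(\cdot,\xi)$ is convex and $M$-Lipschitz on $\mathbb R^n$, and its gradient is $L$-Lipschitz. The value $L=\infty$ is allowed, and means that differentiability is not required.

**(A3)** A *method* is given $X,x_1,M,L,D$, the points $\xi_t$ and the entire functions $F(\cdot,\xi_t)$, $t=1,\dots,N$. It returns a point $\hat x\in X$. It may be randomized, and its computing effort is not limited.

For independent scenarios, the robust SA algorithm analyzed by Juditsky, Lan, Nemirovski and Shapiro [11] has expected error at most $MD/\sqrt N$, and this order cannot be improved [17]. The theory in [11] rests on independence. In Section 4.3 of that paper, however, SA and SAA are also run with Latin hypercube sampling, as a variance reduction device. This raises a question: *how accurately can (1.1) be solved from a Latin hypercube sample?*

Let $\mathrm{Risk}$ be the infimum over methods of the supremum of $\mathbb E[f(\hat x)-f_*]$ over all problems as above. Here $N,d,M,L,D$ are fixed and $n$ is arbitrary. Put

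$$m:=\min\{d,N\},\qquad \kappa:=\frac{LD}{M},\qquad \rho:=\max\Big\{1,\ \min\Big[m^{1/4},\Big(\frac{\kappa m}{\sqrt N}\Big)^{1/3}\Big]\Big\}.\tag{1.2}$$

**Theorem 1.1** *For all $N\ge2$, $d\ge1$, $M,D>0$ and $L\in(0,\infty]$,*

$$\frac1{220}\,\rho\,\frac{MD}{\sqrt N}\ \le\ \mathrm{Risk}\ \le\ 16\,\rho\,\frac{MD}{\sqrt N}.\tag{1.3}$$

With the remaining parameters of order one, the optimal errors are as follows. The last row is proved in Section 5.

| Problem class | Independent sample | LHS, $d\le N$ | LHS, $d\ge N$ |
|---|---|---|---|
| Lipschitz | $N^{-1/2}$ | $d^{1/4}N^{-1/2}$ | $N^{-1/4}$ |
| Smooth | $N^{-1/2}$ | $N^{-1/2}+d^{1/3}N^{-2/3}$ | $N^{-1/3}$ |
| Lipschitz, plus $\frac12\lVert x\rVert^2$ | $N^{-1}$ | $d^{1/2}N^{-1}$ | $N^{-1/2}$ |

Latin hypercube sampling was introduced by McKay, Beckman and Conover [15], and its existing theory gives little reason to expect such a loss. Stein [21] showed that it asymptotically removes the additive part of the variance. Owen [18] showed that, in any dimension, it inflates the variance by a factor of at most $N/(N-1)$. For SAA it has been studied empirically [14] and theoretically [10]. Large deviation bounds for certain integrands are given in [4], and a central limit theorem for estimating equations in [8]. The convergence results in [8, 10] concern a fixed problem as $N\to\infty$, and are not uniform in $n$. Analyses of SA under mixing conditions, such as [5], do not cover our case either: given $t$ points of an LHS, all later points lie in a set of volume $(1-t/N)^d$.

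The closest earlier results concern sampling without replacement, which is contained in the case $d=1$. For smooth problems, one pass of SA was analyzed by coupling and stability arguments in [16, 20]. For nonsmooth problems, Koren, Livni, Mansour and Sherman [13] showed that one pass of the subgradient method cannot guarantee an error below order $N^{-1/4}$. Their bound concerns that particular algorithm; by (1.3), the optimal error for $d=1$ is still of order $N^{-1/2}$. Applying the known coupling in each coordinate leads to an error of order $\sqrt{m/N}$, which gives no convergence when $d\ge N$. To our knowledge, neither the sharp dependence on $d$ nor a loss shared by all methods has been established before.

Section 2 contains the probabilistic tool, an inequality for stable functions of an LHS. In Section 3 we apply it to SA and obtain the upper bound in (1.3). Section 4 proves the lower bound. Section 5 deals with regularized SAA, for strongly convex problems and on the simplex. The more routine proofs are collected in the Appendix.

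We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\Pi_X$ for the projection onto $X$. We set $\operatorname{Var}Z:=\mathbb E\|Z-\mathbb EZ\|^2$ and $\hat f:=N^{-1}\sum_tF(\cdot,\xi_t)$. Gradients are taken in $x$. Positive absolute constants are denoted by $O(1)$.

## 2 Latin Hypercube Sampling, Basic Estimates

We use two elementary properties of an LHS. First, its points are exchangeable, and each is uniform on the cube. Second, let $T$ be a set of $r$ indices, and condition on the points $\xi_t$, $t\notin T$. In each coordinate, $r$ strata remain free. Let $B$ be the product over the coordinates of the unions of the free strata. Then $(\xi_t)_{t\in T}$ is an LHS of size $r$ in $B$, where $B$ is identified with the cube by joining the free strata and rescaling.

### 2.1 Variance of stable functions

**Lemma 2.1** *Let $\xi_1,\dots,\xi_r$ be an LHS of size $r\ge2$. If $h_1,\dots,h_r:[0,1)^d\to\mathbb R^n$ are square integrable and have mean zero, then*

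$$\mathbb E\Big\|\sum_{t=1}^rh_t(\xi_t)\Big\|^2\le\frac r{r-1}\sum_{t=1}^r\mathbb E\|h_t(\xi_t)\|^2.$$

A measurable function $Z$ of $r$ points of the cube, with values in $\mathbb R^n$, is called *$c$-stable* if replacing any one point by an arbitrary point moves $Z$ by at most $c$.

**Lemma 2.2** *If $Z$ is $c$-stable and is evaluated at an LHS of size $r\ge1$, then $\operatorname{Var}Z\le2\max\{r-1,1\}\,c^2$.*

Both lemmas are proved in the Appendix by known techniques. The first, for equal $h_t$, is Owen's inequality [18]. The second uses the induction of Carlen, Carvalho and Loss [3]. Related inequalities on products of symmetric groups appear in [2].

### 2.2 Bias of a stable decision

For independent scenarios, a $c$-stable decision satisfies $\mathbb E[f(Z)-\hat f(Z)]\le Mc$, because one scenario can be exchanged for a fresh one [1]. Inserting a fresh point into an LHS forces about $m$ other points to change, so the same argument gives only $O(1)mMc$. The next result improves this to $O(1)\sqrt m\,Mc$. For smooth functions it removes $m$ from the first-order term altogether.

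**Proposition 2.1** *Let $Z=Z(\xi_1,\dots,\xi_N)$ be $c$-stable, and let (A1) hold.*

*(i) If every $F(\cdot,\xi)$, convex or not, is $M$-Lipschitz on a closed convex set containing the range of $Z$, then*

$$\mathbb E[f(Z)-\hat f(Z)]\le3\sqrt m\,Mc.\tag{2.1}$$

*(ii) If (A2) holds with $L<\infty$, then*

$$\mathbb E[f(Z)-\hat f(Z)]\le3Mc+Lmc^2,\tag{2.2}$$

*and for each $t$,*

$$\mathbb E[f(Z)-F(Z,\xi_t)]\le5Mc+Lmc^2.\tag{2.3}$$

**Proof.** The plan is to place a sample point and a fresh point in one small random sub-hypercube, and to linearize $F$ there.

*A random block.* Let $J_0,J_1,\dots,J_d$ be independent uniform indices in $\{1,\dots,N\}$, independent of the sample. Let $T$ be the set of their values, $r:=|T|$, and $r':=\max\{r-1,1\}$. Since $r\le\min\{d+1,N\}$, we have $r'\le m$.

Let $\tau$ be the cyclic permutation of $T$ in increasing order. For $i=0,\dots,r-1$ define points $\xi^i$ and $\eta^i$ by

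$$\xi^i:=\xi_{\tau^iJ_0},\qquad \eta^i_k:=\frac{\pi_k(\tau^iJ_k)-U'_{i,k}}N,\quad k=1,\dots,d,$$

where the $U'_{i,k}$ are new independent uniform variables. Given the sample, $\xi^0$ is a uniformly chosen sample point and $\eta^0$ is uniform on the cube. Therefore

$$\mathbb E[f(Z)-\hat f(Z)]=\mathbb E[F(Z,\eta^0)-F(Z,\xi^0)].\tag{2.4}$$

Let $\mathcal G$ be generated by $T$ and the points $\xi_t$, $t\notin T$. Given $\mathcal G$, the sequence $J=(J_0,\dots,J_d)$ is uniform among the sequences with range $T$. It is independent of $(\xi_t)_{t\in T}$, which is an LHS in the corresponding set $B$. Hence, conditionally on $\mathcal G$:

(a) Both $(\xi^i)_{i<r}$ and $(\eta^i)_{i<r}$ are Latin hypercube samples in $B$. Indeed, for fixed $J$, each map $i\mapsto\tau^iJ_k$ is a bijection onto $T$.

(b) The laws of $(Z,\xi^i)$ and of $(Z,\eta^i)$ do not depend on $i$. Indeed, $\tau^iJ$ has the same law as $J$.

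Put $W:=\mathbb E[Z\mid\mathcal G]$. Lemma 2.2 gives

$$\mathbb E\big[\|Z-W\|^2\mid\mathcal G\big]\le2r'c^2\le2mc^2.\tag{2.5}$$

By (a), both $\xi^0$ and $\eta^0$ are conditionally uniform on $B$, so

$$\mathbb EF(W,\eta^0)=\mathbb EF(W,\xi^0).\tag{2.6}$$

Thus (2.4) is at most $2M\,\mathbb E\|Z-W\|\le2\sqrt{2m}\,Mc$. This proves (i).

*Linearization.* Under the assumptions of (ii), smoothness and convexity give, respectively,

$$\begin{aligned}F(Z,\eta^0)&\le F(W,\eta^0)+\langle\nabla F(W,\eta^0),Z-W\rangle+\tfrac L2\|Z-W\|^2,\\ F(Z,\xi^0)&\ge F(W,\xi^0)+\langle\nabla F(W,\xi^0),Z-W\rangle.\end{aligned}\tag{2.7}$$

Let $h$ be the function $\nabla F(W,\cdot)$ minus its mean over $B$. By (b), and because $\mathbb E[Z-W\mid\mathcal G]=0$,

$$\mathbb E\big[\langle\nabla F(W,\eta^0),Z-W\rangle\mid\mathcal G\big]=\mathbb E\Big[\Big\langle\frac1r\sum_{i<r}h(\eta^i),\,Z-W\Big\rangle\,\Big|\,\mathcal G\Big].$$

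By (a) and Lemma 2.1, the average on the right has conditional second moment at most $M^2/r'$. For $r=1$ this is immediate. The Cauchy–Schwarz inequality and (2.5) now bound the displayed quantity, in absolute value, by

$$\frac M{\sqrt{r'}}\cdot\sqrt{2r'}\,c=\sqrt2\,Mc.$$

The same argument applies to $\xi^0$. Combining (2.4)–(2.7), we get $\mathbb E[f(Z)-\hat f(Z)]\le2\sqrt2Mc+Lmc^2$, which implies (2.2).

Finally, interchanging $\xi_s$ and $\xi_t$ preserves the law of the sample and moves $Z$ by at most $2c$. Hence $|\mathbb EF(Z,\xi_s)-\mathbb EF(Z,\xi_t)|\le2Mc$. Averaging over $s$ and using (2.2) gives (2.3). ∎

## 3 SA Algorithm with a Latin Hypercube Sample

The SA algorithm with constant stepsize $\gamma$ is

$$x_{t+1}:=\Pi_X\big(x_t-\gamma\nabla F(x_t,\xi_t)\big),\qquad\tilde x_N:=\frac1N\sum_{t=1}^Nx_t.\tag{3.1}$$

### 3.1 Failure of the usual stepsize

The following notation is used again in Section 4. Cut the cube of the first $m$ coordinates into *cells*, that is, cubes of side $1/(2^{16}N)$. Let $\Sigma$ be the set of cells, and let $[\xi]$ be the cell of a point $\xi$. Two distinct cells are *in conflict*, written $\zeta\sim\zeta'$, if they lie in the same stratum in at least one of the $m$ coordinates. For every Latin design the following holds.

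**(C1)** The cells $[\xi_1],\dots,[\xi_N]$ are distinct, and no two of them are in conflict.

**(C2)** Every cell is in conflict with at most $m$ of them.

**(C3)** For uniform $\xi$, the number $p:=\mathrm{Prob}\{[\xi]\sim\zeta\}$ does not depend on $\zeta$, and $p\ge m/(2N)$.

The first two properties follow from the definition of a Latin design. For the third,

$$p=1-\Big(1-\frac1N\Big)^m-\frac1{|\Sigma|}\ge(1-e^{-1})\frac mN-\frac1{2^{16}N}\ge\frac m{2N}.$$

Let $e_\zeta$, $\zeta\in\Sigma$, be orthonormal vectors, and put $\bar e:=\mathbb E\,e_{[\xi]}$. Then $\|\bar e\|=|\Sigma|^{-1/2}\le1/(256\sqrt N)$.

**Example 3.1** Let $d\ge N$. Let $X$ be the unit ball in the span of the $e_\zeta$, and let $x_1=0$. Denote by $Q_\xi$ the orthogonal projector onto the span of $\{e_\zeta:\zeta\sim[\xi]\}$. On $X$ set

$$F(x,\xi):=\tfrac12\|Q_\xi x\|^2-\langle e_{[\xi]},x\rangle.$$

Outside $X$, continue the function $s^2/2$ of $s=\|Q_\xi x\|$ linearly for $s>1$. Then $M=\sqrt2$ and $L=D=1$, and on $X$ we have $f(x)=\frac p2\|x\|^2-\langle\bar e,x\rangle$.

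Take the stepsize $\gamma=D/(M\sqrt N)$ prescribed in [11]. By (C1) and induction, $Q_{\xi_t}x_t=0$ and $x_t=\gamma\sum_{s<t}e_{[\xi_s]}$. So the algorithm never detects the quadratic term, and

$$\|\tilde x_N\|^2=\frac{(N-1)(2N-1)}{12N^2}\ge\frac1{16}.$$

Since $p\ge1/2$ and $f_*\le f(0)=0$, the error is at least $1/64-1/256>0.01$. This holds for every $N$ and every realization of the LHS. With independent scenarios, the expected error on the same problem is at most $\sqrt{2/N}$.

### 3.2 Smooth problems

Let $L<\infty$ and $\gamma\le2/L$, and let $\bar x$ be an optimal solution. Expanding $\|x_{t+1}-\bar x\|^2$ and summing over $t$ gives, for any sequence of scenarios,

$$\sum_{t=1}^N\big[F(x_t,\xi_t)-F(\bar x,\xi_t)\big]\le\frac{D^2}{2\gamma}+\frac{\gamma NM^2}2.\tag{3.2}$$

The gradient of a convex function with $L$-Lipschitz gradient is $1/L$-cocoercive. Therefore each step of (3.1) is a nonexpansive map of $x_t$. Replacing $\xi_s$ moves $x_{s+1}$ by at most $2\gamma M$, and later steps do not increase this distance. Thus every $x_t$ is $2\gamma M$-stable, as observed in [9].

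Take expectations in (3.2), apply (2.3) with $Z=x_t$, and use convexity of $f$. We obtain

$$\mathbb E[f(\tilde x_N)-f_*]\le\frac{D^2}{2\gamma N}+\frac{21}2\gamma M^2+4Lm\gamma^2M^2.\tag{3.3}$$

Put $\kappa_0:=\sqrt N/m^{1/4}$. This is the value of $\kappa$ at which the two terms of the minimum in (1.2) agree. We shorten the usual stepsize by the factor $\rho$:

$$\gamma:=\frac D{\rho M\sqrt N}.\tag{3.4}$$

If $\kappa\le\kappa_0$, then $\gamma L=\kappa/(\rho\sqrt N)\le1$ and $\kappa m/\sqrt N\le\rho^3$. Hence (3.3) yields

$$\mathbb E[f(\tilde x_N)-f_*]\le\Big(\frac\rho2+\frac{21}{2\rho}+4\rho\Big)\frac{MD}{\sqrt N}\le15\rho\frac{MD}{\sqrt N}.\tag{3.5}$$

### 3.3 Nonsmooth problems

Now let $\kappa_0<\kappa\le\infty$, so that $\rho=m^{1/4}$. Put $L_0:=\kappa_0M/D$ and consider the Moreau envelope

$$F_0(x,\xi):=\min_{u\in\mathbb R^n}\Big\{F(u,\xi)+\frac{L_0}2\|u-x\|^2\Big\}.\tag{3.6}$$

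It satisfies (A2) with constants $M$ and $L_0$, and

$$0\le F-F_0\le\frac{M^2}{2L_0}=\frac{\rho MD}{2\sqrt N}.$$

Apply (3.1) and (3.4) to $F_0$. By (3.5), the expected error for the original problem is at most $16\rho MD/\sqrt N$. This completes the proof of the upper bound in Theorem 1.1.

**Discussion.** Let $u_t$ be the minimizer in (3.6) at $(x_t,\xi_t)$. Then $\nabla F_0(x_t,\xi_t)=L_0(x_t-u_t)$ and $\gamma L_0=m^{-1/2}$. So the algorithm is

$$x_{t+1}=\Pi_X\Big(x_t+\frac{u_t-x_t}{\sqrt m}\Big).$$

It solves one proximal problem per scenario, and moves a fraction $1/\sqrt m$ of the way to its solution. By [13], ordinary subgradient steps would not give the optimal rate, even for $d=1$.

## 4 Lower Complexity Bound

The lower bound does not use the randomness of the design. It therefore applies also to optimized Latin hypercubes, and to any quasi-Monte Carlo point set that is a Latin design.

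**Proposition 4.1** *Let the scenarios form a Latin design, either deterministic or drawn from any fixed distribution. Let $X$ be the ball of radius $D$ centered at $x_1$ in dimension $n\ge O(1)Nm^2\ln N$. For every method there is a problem satisfying (A2) such that*

$$\mathrm{Prob}\Big\{f(\hat x)-f_*\ge\frac{\rho MD}{160\sqrt N}\Big\}\ge\frac34.$$

*If $L=\infty$, the functions $F(\cdot,\xi)$ can be taken piecewise linear.*

This implies the lower bound in (1.3). Penalties that vanish on the sample but not in expectation were used in [7, 19] to defeat SAA. Here the Latin structure also hides the direction of the penalty, so that no method can correct for it. The final Gaussian step is a form of the tracing argument of [6].

### 4.1 A family of hard problems

By scaling, let $M=D=1$, $x_1=0$ and $L=\kappa$. We construct $4$-Lipschitz functions with $\kappa$-Lipschitz gradients, and divide them by $4$ at the end. Put

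$$\varepsilon_0:=\frac1{16\sqrt N},\qquad\varepsilon_1:=\min\Big\{\frac{m^{1/4}}{\sqrt N},\Big(\frac{\kappa m}{32N^2}\Big)^{1/3}\Big\},\qquad\varepsilon:=\max\{\varepsilon_0,\varepsilon_1\}.$$

Let $\theta:=2N\varepsilon^2/\sqrt m$ if $\varepsilon_1\ge\varepsilon_0$, and $\theta:=0$ otherwise. With the convention $1/\infty=0$, in both cases

$$\frac\rho{16\sqrt N}\le\varepsilon\le N^{-1/4},\qquad\theta\le2,\qquad\frac{\theta^2}\kappa\le\frac\varepsilon8.\tag{4.1}$$

Let $H$ be the Euclidean space whose orthonormal basis consists of the $e_\zeta$ and one more vector $v$. Define

$$\ell(\xi):=-\varepsilon v-e_{[\xi]},\qquad A(\xi):=\Big\{\frac\theta{\sqrt m}\sum_{\zeta\in S}e_\zeta:\ S\subset\{\zeta:\zeta\sim[\xi]\},\ |S|\le m\Big\}.$$

The set $A(\xi)$ contains $0$. Its members are orthogonal to $v$ and have norm at most $\theta$. For a linear map $\Gamma:H\to\mathbb R^n$ put

$$F_\Gamma(x,\xi):=\langle\Gamma\ell(\xi),x\rangle+\max_{a\in\operatorname{conv}A(\xi)}\Big\{\langle\Gamma a,x\rangle-\frac{\|\Gamma a\|^2}{2\kappa}\Big\},\tag{4.2}$$

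and let $f_\Gamma$ be its expectation in $\xi$. For $\kappa=\infty$ this function is convex and piecewise linear. For $\kappa<\infty$ the maximum is the conjugate of a $1/\kappa$-strongly convex function, so it is convex with $\kappa$-Lipschitz gradient.

Let $V$ consist of $v$, all vectors $\ell(\xi)$, and all members of the sets $A(\xi)$. Then $|V|\le1+|\Sigma|+(1+|\Sigma|)^m$, so $\ln|V|\le O(1)m^2\ln N$. Call $\Gamma$ *good* if

$$|\langle\Gamma u,\Gamma u'\rangle-\langle u,u'\rangle|\le\frac\varepsilon{64}\|u\|\,\|u'\|\qquad\forall u,u'\in V.\tag{4.3}$$

For good $\Gamma$ we have $\|\Gamma u\|\le1.01\|u\|$ on $V$, so $F_\Gamma(\cdot,\xi)$ is $4$-Lipschitz. Moreover, for every $\xi$ and every $a\in\operatorname{conv}A(\xi)$,

$$\langle\Gamma\ell(\xi)+\Gamma a,\Gamma v\rangle\le-\varepsilon+\frac{4\varepsilon}{64}.$$

Evaluating (4.2) at $\Gamma v/\|\Gamma v\|$, we conclude that

$$\min_Xf_\Gamma\le-0.9\,\varepsilon.\tag{4.4}$$

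Now choose $\Gamma$ with independent $\mathcal N(0,1/n)$ entries, independently of the design. For fixed $u\in H$ and $0<s<1$, the standard chi-square estimate reads

$$\mathrm{Prob}\big\{\big|\|\Gamma u\|^2-\|u\|^2\big|>s\|u\|^2\big\}\le2e^{-ns^2/8}.\tag{4.5}$$

By polarization and a union bound, $\Gamma$ is good with probability at least $7/8$ once $n\ge O(1)\varepsilon^{-2}\ln|V|$. Since $\varepsilon^{-2}\le256N$, the assumption on $n$ ensures this.

### 4.2 Proof of Proposition 4.1

Condition on the design and on the internal randomness of the method. On inputs for which the method is undefined, let it return $0$. Put

$$q:=-\varepsilon v+\varepsilon^2\sum_{t=1}^Ne_{[\xi_t]}.$$

By (4.1), $\|q\|^2=\varepsilon^2+N\varepsilon^4\le2$. We show that the method learns nothing about $\Gamma q$, and that $f_\Gamma$ is nearly bounded below by the linear form $\langle\Gamma q,\cdot\rangle$.

*The data are independent of $\Gamma q$.* By (C1), the design cells are distinct, so $\langle q,\ell(\xi_t)\rangle=\varepsilon^2-\varepsilon^2=0$. Also by (C1), no design cell occurs in a member of $A(\xi_t)$, so $q$ is orthogonal to $A(\xi_t)$.

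Consequently, all the functions $F_\Gamma(\cdot,\xi_t)$, and hence $\hat x$, are determined by the restriction of $\Gamma$ to $q^\perp$. The Gaussian vector $\Gamma q$ is independent of this restriction. Since $\|\hat x\|\le1$, we get $\mathbb E\langle\Gamma q,\hat x\rangle^2\le2/n$. By the assumption on $n$,

$$\mathrm{Prob}\{|\langle\Gamma q,\hat x\rangle|>\varepsilon/8\}\le\frac{128}{n\varepsilon^2}\le\frac1{16}.\tag{4.6}$$

*An affine minorant of $f_\Gamma$.* If $\theta>0$, define

$$a(\xi):=\frac{\varepsilon^2}p\sum_{t:\ [\xi_t]\sim[\xi]}e_{[\xi_t]}.$$

By (C2) this sum has at most $m$ terms, and by (C3) we have $\varepsilon^2/p\le\theta/\sqrt m$. Thus $a(\xi)\in\operatorname{conv}A(\xi)$. If $\theta=0$, put $a(\xi):=0$. In either case let

$$g:=\int_{[0,1)^d}\big(\ell(\xi)+a(\xi)\big)\,d\xi.$$

If $\theta>0$, then (C3) gives $g-q=-\bar e$. If $\theta=0$, then $\varepsilon=\varepsilon_0$ and $\|g-q\|\le\|\bar e\|+\varepsilon^2\sqrt N$. Since $\|\bar e\|\le\varepsilon_0/16$, in both cases $\|g-q\|\le\varepsilon/8$. The vector $g-q$ does not depend on $\Gamma$, so (4.5) gives

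$$\mathrm{Prob}\{\|\Gamma(g-q)\|>\varepsilon/4\}\le1/16.\tag{4.7}$$

Substitute $a(\xi)$ into the maximum in (4.2) and integrate. For good $\Gamma$, by (4.1),

$$f_\Gamma(x)\ge\langle\Gamma g,x\rangle-\theta^2/\kappa\ge\langle\Gamma g,x\rangle-\varepsilon/8\qquad\forall x.\tag{4.8}$$

*Conclusion.* With probability at least $3/4$, the map $\Gamma$ is good and neither event in (4.6), (4.7) occurs. In that case

$$f_\Gamma(\hat x)\ge\langle\Gamma q,\hat x\rangle-\|\Gamma(g-q)\|-\varepsilon/8\ge-\varepsilon/2,$$

and by (4.4) the error is at least $0.4\,\varepsilon$.

Goodness does not depend on the design or on the method. By Fubini's theorem, there is one good $\Gamma$ for which the error is at least $0.4\,\varepsilon$ with probability at least $3/4$. The function $F_\Gamma/4$ satisfies (A2), and $\varepsilon/10\ge\rho/(160\sqrt N)$. ∎

**Discussion.** For nonsmooth problems, Theorem 1.1 says that accuracy $\delta MD$ requires an LHS of size of order $\min\{\sqrt d\,\delta^{-2},\delta^{-4}\}$, against $\delta^{-2}$ independent scenarios. Equivalently, in the worst case $N$ Latin hypercube points are worth only about $N/\sqrt m$ independent ones. For smooth problems with $\kappa$ of order one, the loss begins at $d\approx\sqrt N$.

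The proof uses only (C1)–(C3), the bound $m\le N$, and the bounds on $|\Sigma|$. It therefore extends to other kinds of stratification. For instance, let $d=2$ and $N=2^k$, and suppose that every dyadic rectangle of area $1/N$ contains exactly one point, as in a scrambled $(0,k,2)$-net. Declare two distinct cells to be in conflict if such a rectangle contains both. The $k+1$ rectangles containing a given cell have a union of area $(k+2)/(2N)$. Hence (C1)–(C3) hold with $m=k+1$. On nonsmooth problems, such designs lose a factor of order at least $(\ln N)^{1/4}$ already in two dimensions.

## 5 Regularized SAA Method

Proposition 2.1 also applies to SAA, which becomes stable when a strongly convex term is added [1, 19]. Both results of this section are proved in the Appendix.

### 5.1 Strongly convex problems

Consider the problems

$$\min_{x\in X}\Big\{f(x)+\frac\lambda2\|x-x_1\|^2\Big\},\tag{5.1}$$

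where $\lambda>0$ is given, (A1)–(A3) hold, and $D$ is unrestricted.

**Proposition 5.1** *Let $\sigma:=\max\{1,\min[\sqrt m,\ Lm/(\lambda N)]\}$. The SAA solution of (5.1) has expected error at most $10\sigma M^2/(\lambda N)$. No method improves this worst-case bound by more than an absolute factor.*

Thus, without smoothness, the classical $1/N$ rate is multiplied by $\sqrt m$.

### 5.2 Problems on the simplex

The Latin hypercube experiment in [11] concerns minimization over a simplex, where the natural norm is $\|\cdot\|_1$. The factor $m^{1/4}$ governs this setting too, up to a logarithm.

**Proposition 5.2** *Let $X$ be the standard simplex in $\mathbb R^n$, $n\ge2$. Let (A1) hold, and let every $F(\cdot,\xi)$ be convex and $M$-Lipschitz with respect to $\|\cdot\|_1$. For $\lambda:=Mm^{1/4}\sqrt{6/(N\ln n)}$, the minimizer $\hat x$ of $\hat f(x)+\lambda\sum_ix_i\ln x_i$ over $X$ satisfies*

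$$\mathbb E[f(\hat x)-f_*]\le5Mm^{1/4}\sqrt{\frac{\ln n}N}.$$

*Conversely, if $n\ge O(1)Nm^2\ln N$, every method has worst-case expected error at least $O(1)Mm^{1/4}/\sqrt N$.*

**Discussion.** All our lower bounds are worst-case statements, and they are compatible with the gains that LHS brings on particular problems. The hard instances have many decision variables, and they distinguish all $N$ strata of each component. In the network problem of [11], each component takes at most seven values. Our upper bounds cover such distributions, but we do not claim that they are sharp for them, or for small $n$. Finally, the loss concerns a single design used for the whole run. If each SA step averages subgradients over a new independent LHS, the estimates are conditionally unbiased and the analysis of [11] applies.

## 6 Appendix

**Proof of Lemma 2.1.** On $L^2[0,1)$, let $P_0$ be averaging over the whole interval, and let $P_1$ be averaging over each of the $r$ strata. For $s\ne t$, the pair $(\xi_{s,k},\xi_{t,k})$ has density $r/(r-1)$ where the two strata differ, and $0$ elsewhere. This density is the kernel of the operator

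$$R:=\frac{rP_0-P_1}{r-1}.$$

The operator $R$ acts as $1$, $-1/(r-1)$ and $0$ on the ranges of $P_0$, $P_1-P_0$ and $I-P_1$, respectively. Since the coordinates are independent,

$$\mathbb E\langle h_s(\xi_s),h_t(\xi_t)\rangle=\langle h_s,R^{\otimes d}h_t\rangle_{L^2},\qquad s\ne t.$$

The mean-zero functions split into orthogonal eigenspaces of $R^{\otimes d}$, with eigenvalues $\mu=0$ or $\mu=(-1/(r-1))^j$, $j\ge1$. In particular,

$$-\frac1{r-1}\le\mu\le\frac1{(r-1)^2}.$$

Both sides of the required inequality are additive over these eigenspaces. So we may assume that all $h_t$ lie in one of them. Then

$$\begin{aligned}\mathbb E\Big\|\sum_th_t(\xi_t)\Big\|^2&=(1-\mu)\sum_t\|h_t\|_{L^2}^2+\mu\Big\|\sum_th_t\Big\|_{L^2}^2\\&\le\max\{1-\mu,\ 1+(r-1)\mu\}\sum_t\|h_t\|_{L^2}^2.\end{aligned}$$

The maximum is at most $r/(r-1)$. ∎

**Proof of Lemma 2.2.** For $r\le2$ and an independent copy $Z'$, we have $\operatorname{Var}Z=\frac12\mathbb E\|Z-Z'\|^2\le2c^2$.

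Let $r\ge3$, and suppose that the lemma holds for $r-1$. We may assume $\mathbb EZ=0$. Put $h_t(\xi_t):=\mathbb E[Z\mid\xi_t]$ and $S:=\sum_t\mathbb E\|h_t(\xi_t)\|^2$. By the Cauchy–Schwarz inequality and Lemma 2.1,

$$S=\mathbb E\Big\langle Z,\sum_th_t(\xi_t)\Big\rangle\le\Big(\frac r{r-1}\,S\operatorname{Var}Z\Big)^{1/2}.$$

Thus $S\le\frac r{r-1}\operatorname{Var}Z$, and some $t$ satisfies $\mathbb E\|h_t(\xi_t)\|^2\le\operatorname{Var}Z/(r-1)$. Given this $\xi_t$, the other points form an LHS of size $r-1$. The law of total variance and the induction hypothesis give

$$\operatorname{Var}Z\le\frac{\operatorname{Var}Z}{r-1}+2(r-2)c^2,$$

that is, $\operatorname{Var}Z\le2(r-1)c^2$. ∎

**Proof of Proposition 5.1.** Let $z,z'$ be the SAA solutions for two samples that differ in one point. The two objectives are $\lambda$-strongly convex, and their difference is $2M/N$-Lipschitz. Hence

$$\lambda\|z-z'\|^2\le\frac{2M}N\|z-z'\|,$$

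so the SAA solution $Z$ is $2M/(\lambda N)$-stable. Comparing the sample objective at $Z$ and at the true minimizer shows that the expected error is at most $\mathbb E[f(Z)-\hat f(Z)]$. By (2.1) and (2.2), this is at most

$$\min\Big\{6\sqrt m,\ 6+\frac{4Lm}{\lambda N}\Big\}\frac{M^2}{\lambda N}\le10\sigma\frac{M^2}{\lambda N}.$$

For the converse, put $b:=1/220$ and $D:=b^2M\sqrt\sigma/(\lambda\sqrt N)$. With this $D$ we have $\rho\ge b\sqrt\sigma$. This is clear if $\sigma=1$. If $\sigma>1$, it follows from $m^{1/4}\ge\sqrt\sigma$ and

$$\frac{\kappa m}{\sqrt N}=b^2\sqrt\sigma\,\frac{Lm}{\lambda N}\ge b^2\sigma^{3/2}.$$

A method with worst-case expected error $\mathcal E$ for (5.1) solves (1.1) with expected error at most $\mathcal E+\lambda D^2/2$. By Theorem 1.1,

$$\mathcal E\ge b^2\sqrt\sigma\,\frac{MD}{\sqrt N}-\frac{\lambda D^2}2=\frac{b^4}2\,\sigma\frac{M^2}{\lambda N}.\qquad∎$$

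**Proof of Proposition 5.2.** *Upper bound.* Let $x,x'$ be the regularized solutions for two samples that differ in one point. Their coordinates are positive, because the entropy has infinite slope at zero. Adding the two optimality inequalities gives

$$\lambda\sum_i(x_i-x_i')\ln\frac{x_i}{x_i'}\le\frac{2M}N\|x-x'\|_1.$$

Below, squares and square roots of vectors are taken coordinatewise. We use two consequences of the Cauchy–Schwarz inequality:

$$(a-a')\ln\frac a{a'}\ge4\big(\sqrt a-\sqrt{a'}\big)^2\quad(a,a'>0),$$

$$\|z^2-z'^2\|_1\le2\|z-z'\|\quad(\|z\|,\|z'\|\le1).$$

They show that $Z:=\sqrt{\hat x}$ is $M/(\lambda N)$-stable in the Euclidean norm, and that $z\mapsto F(z^2,\xi)$ is $2M$-Lipschitz on the Euclidean unit ball. By Proposition 2.1(i),

$$\mathbb E[f(\hat x)-\hat f(\hat x)]\le\frac{6\sqrt m\,M^2}{\lambda N}.$$

The entropy varies by $\ln n$ over $X$, so $\mathbb E\hat f(\hat x)\le f_*+\lambda\ln n$. Adding the two bounds and substituting $\lambda$ gives the claim, since $2\sqrt6<5$.

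*Lower bound.* Kashin's theorem [12] provides an absolute constant $\beta>0$ and, for every $k$, a linear map $K:\mathbb R^k\to\mathbb R^{2k}$ such that

$$\beta\|u\|\le\|Ku\|_1\le\|u\|\qquad\forall u\in\mathbb R^k.$$

Take $k=\lfloor n/4\rfloor$. Let $P:\mathbb R^n\to\mathbb R^{2k}$ be the linear map sending $4k$ of the standard basis vectors to the vectors $\pm e_i$, and the others to $0$. It maps $X$ onto the unit $\ell_1$ ball and does not increase $\ell_1$ norms.

Given a convex $1$-Lipschitz problem $F$ on the Euclidean unit ball of $\mathbb R^k$, define

$$\tilde F(x,\xi):=\min_{\|u\|\le1}\Big\{F(u,\xi)+\frac2\beta\|Px-Ku\|_1\Big\}.$$

This function is convex and $2/\beta$-Lipschitz with respect to $\|\cdot\|_1$, and it is determined by $F(\cdot,\xi)$. Its optimal value over $X$ is at most $f_*$, because every $Ku$ with $\|u\|\le1$ equals $Px$ for some $x\in X$.

Let $u(x)$ be a measurably chosen minimizer of $\|Px-Ku\|_1$ over the unit ball. For any $u$ in that ball,

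$$\beta\|u-u(x)\|\le\|Ku-Ku(x)\|_1\le2\|Px-Ku\|_1.$$

Hence $F(u(x),\xi)\le\tilde F(x,\xi)$ for every $\xi$. So any method for the simplex problem yields, through $u(\hat x)$, a method for the ball problem with no larger error. It remains to apply Proposition 4.1 with $L=\infty$ and to multiply $\tilde F$ by $\beta M/2$. ∎
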